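# A Constructive Characterization of the Cross Closure by Disjunctions of Polynomial Size, with an Extension and a Limit for Multi-Branch Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vielma (2007) constructed a finite set of cuts defining the split closure of a rational Mixed Integer Linear Program. Dash, Günlük and Morán (2016, 2017) proved that the closure obtained by using $t$ split disjunctions at a time is also a polyhedron. We show that for $t=2$, the cross closure, disjunctions of polynomial encoding length suffice. For every fixed $t$, we show that each $t$-branch split cut can be derived from fewer than $(t+1)2^t$ split disjunctions of polynomial encoding length. The dimension is arbitrary in both results. Additional disjunctions cannot always be avoided: for every fixed $t\ge180$, the $t$-branch split closure of a polytope with vertex coordinates of bounded encoding length can have a facet with doubly exponential coefficients.

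**Keywords:** Mixed-integer linear programming; Split closure; Cross cuts; Multi-branch split cuts; Facet complexity

## 1 Introduction

Cook, Kannan and Schrijver [5] proved in 1990 that the split closure of a rational polyhedron is a polyhedron. Vielma [14] made this constructive by listing a finite set of lattice points whose cuts define the closure. Dash, Günlük and Lodi [8] gave another explicit description through mixed-integer rounding. The closure has polynomial size in the plane [3], but Bhardwaj and Narayanan [4] recently showed that it can have exponentially many facets in dimension three. So in general one can only ask that each individual disjunction be small.

Stronger cuts arise when $t$ split disjunctions are imposed simultaneously. These are the $t$-branch split cuts of Li and Richard [12], called cross cuts when $t=2$ [7]. Dash, Günlük and Morán proved polyhedrality of the corresponding closure, first for $t=2$ [9] and then for all $t$ [10], extending a finiteness theorem of Averkov [2]. To the best of our knowledge, no polynomial bound on the encoding length of the necessary disjunctions was known for any $t\ge2$.

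We prove three results for rational polyhedra with any number of integer and continuous variables.

1. The cross closure is defined by the pairs of split disjunctions whose encoding length is below a fixed polynomial (Theorem 1).
2. For fixed $t$, every $t$-branch split cut follows from fewer than $(t+1)2^t$ split disjunctions of polynomial encoding length (Theorem 2).
3. For $t\ge180$, the second statement fails if only $t$ disjunctions are allowed (Theorem 3).

The degrees of our polynomials are computable but large. We do not know whether additional disjunctions are needed for $3\le t<180$.

Several ingredients have antecedents. Lemma 2 quantifies the observation, used in [5, 9], that splits covering a large set cannot all be thin. The case $t=1$ is not new, and our treatment of it uses the kind of monotonicity found in [1, 2]. Lemma 4 is a sign-preserving reduction in the spirit of Frank and Tardos [11]. Dadush and Tiwari [6] reduced the coefficients of branching proofs at the cost of a factor linear in the dimension in the number of disjunctions. In Theorem 2 that number does not depend on the dimension.

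Section 2 reformulates cuts as coverings and collects our tools. Section 3 treats cross cuts, Section 4 treats general $t$, and Section 5 gives the lower bound.

## 2 Multi-Branch Split Cuts

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be a nonempty rational polyhedron. The variables indexed by $N_I\neq\emptyset$ are required to be integer, and $d:=|N_I|+1$.

For $y=(x,x_0)\in\mathbb R^{n+1}$ put $h(y):=x_0$. A *form* is a function $\ell(y)=\pi^Tx-\pi_0x_0$ with $(\pi,\pi_0)$ integer and $\pi_j=0$ for $j\notin N_I$. We identify forms with vectors of $\mathbb Z^d$ and write $\|\ell\|$ for the maximum norm. Note that $h$ is a form. The *split* of $\ell$ is
$$S(\ell):=\{y: 0<\ell(y)<h(y)\}.$$
The *sides* of $\ell$ are the forms $-\ell$ and $\ell-h$. Thus $y\notin S(\ell)$ exactly when $g(y)\ge0$ for a side $g$ of $\ell$.

For a finite family $\mathcal T$ of forms, let $P(\mathcal T)$ be the closed convex hull of the points $x\in P$ such that $(x,1)$ lies in no split of $\mathcal T$. An inequality valid for this rational polyhedron is *derived from* $\mathcal T$. It is a *$t$-branch split cut* if $|\mathcal T|\le t$. Define
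$$SC_t:=\bigcap_{|\mathcal T|\le t}P(\mathcal T),\qquad SC_t[X]:=\bigcap_{\substack{|\mathcal T|\le t\\ \|\ell\|\le X\ \forall \ell\in\mathcal T}}P(\mathcal T).$$
Then $SC_1$ is the split closure and $SC_2$ is the cross closure. The second intersection is finite and can be computed by enumeration.

Let $V\subseteq\mathbb Z^{n+1}$ be a finite set generating the cone $\{Ax\le bx_0,\ x_0\ge0\}$. Let $\Delta\ge2$ bound $h(v)+\sum_{j\in N_I}|v_j|$ on $V$, and put
$$L:=d+\lceil\log_2\Delta\rceil.$$
By Cramer's rule, $V$ can be chosen so that $L$ is polynomial in the encoding length of $(A,b)$.

**Definition 1.** Let $c$ be a real linear function on $\mathbb R^{n+1}$. A family $\mathcal T$ *covers* $(V,c)$ if every $y\in\operatorname{cone}(V)$ with $c(y)>0$ lies in a split of $\mathcal T$. We use the same term for subcones of $\operatorname{cone}(V)$.

**Proposition 1.** *If $\delta^Tx\le\delta_0$ is derived from $\mathcal T$, then there is a $c$ such that $\mathcal T$ covers $(V,c)$ and the inequality is derived from every family covering $(V,c)$.*

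*Proof.* If $P(\mathcal T)=\emptyset$, take $c=h$. Otherwise take $c=\delta^Tx-\delta_0x_0$. We only need to check that $\delta^Tr\le0$ for each recession direction $r$ of $P$. If $x\in P$ avoids all splits of $\mathcal T$, then so does $x+sr$ for all large $s$, which gives the claim. □

Our statements on coverings hold for every finite $V\subseteq\mathbb Z^{n+1}$ on which $h\ge0$. Suppose that $(V,c)$ is covered. If $c\le0$ on $V$, the empty family covers it. Otherwise we scale $c$ so that $\max_Vc=1$. The *scale* of $v\in V$ is
$$\omega(v):=\max\{1,|c(v)|\},$$
so that $c(v)=-\omega(v)$ whenever $\omega(v)>1$. For $U\subseteq V$ let $U[X]:=\{v\in U:\omega(v)\le X\}$.

We regard each point $y=\sum\lambda_vv$ of the cone as given together with its weights $\lambda\ge0$. Put $|y|:=\sum\lambda_v$ and $\omega(y):=\sum\lambda_v\omega(v)$. A generator with $c(v)>0$ lies in a split, so it has $h(v)\ge1$. Consequently
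$$c(y)>0\quad\Longrightarrow\quad\sum_{v:\,\omega(v)>1}\lambda_v\omega(v)<h(y).\tag{1}$$

**Lemma 1.** *Let $g_1,\dots,g_k$ be forms with $|g_j|\le X$ on $U\subseteq V$, where $X\ge1$. The cone $\{y\in\operatorname{cone}(U): g_j(y)\ge0\ \forall j\}$ is generated by points with integer weights and $|y|\le(k+1)!X^k$.*

*Proof.* An extreme ray of the corresponding cone of weights has at most $k+1$ nonzero entries. By Cramer's rule these can be taken to be absolute values of minors of $(g_j(v))$. □

In particular, if a family fails to cover $(V,c)$, then applying Lemma 1 to suitable sides gives an uncovered point with $c>0$ and bounded integer weights.

**Lemma 2.** *Let $\ell_1,\dots,\ell_k$ cover $(C,c)$, where $C$ is a cone as in Lemma 1. Suppose $y^*\in C$ has $|y^*|\le1$ and $c(y^*)=\varepsilon>0$. Then some $\ell_i$ satisfies*
$$|\ell_i(y)|\le \frac{2(k^2+1)\Delta}{\varepsilon}\,\omega(y)\qquad\forall y\in C.$$

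*Proof.* Call the fraction $H$. If the claim fails, there are $y_i\in C$ with $\omega(y_i)=1$ and $|\ell_i(y_i)|>H$. The points
$$\frac{k^2+1}{\varepsilon}\,y^*+\sum_i a_iy_i,\qquad a\in\{0,\dots,k\}^k,$$
lie in $C$ and satisfy $c>0$ and $h\le H$. When the other entries of $a$ are fixed, at most one value of $a_i$ gives a point of $S(\ell_i)$. So at most $k(k+1)^{k-1}$ of the $(k+1)^k$ choices are covered, a contradiction. □

Put $D(k,G):=(k+1)^2G^k$.

**Lemma 3.** *Consider an integer system of linear inequalities in $k$ unknowns, with rows of $1$-norm at most $G$ and right-hand sides of absolute value at most $M$, where $G,M\ge1$. If it has an integer solution, it has one of maximum norm at most $D(k,G)M$.*

*Proof.* By [13, Theorem 17.1], some integer solution has norm at most $k+1$ times the largest absolute subdeterminant of the augmented matrix. These subdeterminants are at most $(k+1)G^kM$. □

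**Lemma 4.** *Let $\ell\in\mathbb Z^k$ and $\Gamma\ge1$. Let $Y\subseteq\mathbb Z^k$ consist of vectors of $1$-norm at most a positive integer $G$. There are $\ell'\in\mathbb Z^k$ and $M$, with $G\le M\le(\Gamma GD(k,G))^{k+2}$ and $\|\ell'\|\le M$, such that for all $y\in Y$:*

1. *$|\ell'(y)|\le M$;*
2. *$\ell'(y)=\ell(y)$ if $|\ell(y)|\le\Gamma M$;*
3. *otherwise $\ell'(y)$ has the sign of $\ell(y)$, and $|\ell'(y)|\ge G$.*

*Proof.* Let $D=D(k,G)$, $M_j=G(\Gamma GD)^j$ and $Y_j=\{y\in Y:|\ell(y)|\le M_j\}$. For some $j\le k$ the sets $Y_j$ and $Y_{j+1}$ have the same span. The system
$$\ell'(y)=\ell(y)\quad(y\in Y_j),\qquad \operatorname{sign}(\ell(y))\,\ell'(y)\ge G\quad(y\notin Y_j)$$
is solved by $\ell$. By Lemma 3 it has an integer solution with $\|\ell'\|\le DM_j$, which agrees with $\ell$ on $Y_{j+1}$. Take $M=GDM_j$, so that $\Gamma M=M_{j+1}$. □

It matters that Lemma 3 is linear in $M$. This is why $\Gamma$ can be prescribed before $M$ is known.

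**Orders of magnitude.** In Sections 3 and 4 we maintain two numbers $1\le\alpha<\beta$, starting from $(1,C_t)$. A number is

- *moderate* if its absolute value is at most $2^{L^\alpha}$;
- *huge* if it is at least $2^{L^\beta}$;
- *negligible* if its absolute value is at most $2^{-L^\beta}$.

A vector is moderate if its entries are. Raising $\alpha$ or lowering $\beta$ preserves all three properties. We use two kinds of move.

- To *test* $X\in[0,\infty]$, put $\gamma=\sqrt{\alpha\beta}$. Set $\alpha:=\gamma$ if $X\le2^{L^\gamma}$, and set $\beta:=\gamma$ otherwise. Afterwards $X$ is moderate or huge.
- We multiply $\alpha$, or divide $\beta$, by a constant depending only on $t$. This makes moderate any number whose logarithm is bounded by a fixed polynomial in $L$ and in logarithms of moderate numbers. It also keeps a huge number huge after taking a fixed root or dividing by a moderate number, and likewise for negligible numbers. We make these moves without comment.

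The number of moves will be bounded in terms of $t$. Each move takes the square root of $\beta/\alpha$ or divides it by a constant. Hence a sufficiently large, computable $C_t$ keeps this ratio above any required constant throughout. At the end, all moderate numbers are at most $2^{L^{C_t}}$.

The letter $H$ denotes a moderate number $\ge1$ that may increase from one occurrence to the next. A form is *graded on $U$* if $|\ell(v)|\le H\omega(v)$ for all $v\in U$.

## 3 Split Cuts and Cross Cuts

We begin with a single split, applied to several cones at once.

**Proposition 2.** *For every form $\ell$ there is a form $\ell'$, with $\|\ell'\|\le(\Delta D(d,\Delta))^{d+2}$, that covers every pair $(U,c)$, $U\subseteq V$, covered by $\ell$.*

*Proof.* Apply Lemma 4 to the evaluations at $V$, with $G=\Delta$ and $\Gamma=1$. Let $g,g'$ be corresponding sides of $\ell,\ell'$. If $\ell$ covers $(U,c)$, Farkas' Lemma gives $u\ge0$ with $c+ug\le0$ on $U$.

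Suppose $v\in U$ and $\ell'(v)\ne\ell(v)$. Then $v\notin S(\ell)$, so $c(v)\le0$. Moreover $g'(v)\le\max\{g(v),0\}$. Hence $c+ug'\le0$ on all of $U$, and $\ell'$ covers $(U,c)$. □

**Proposition 3.** *If two forms cover $(V,c)$, then so do two forms of norm at most $2^{L^{C_2}}$.*

*Proof.* Call the forms $\ell_1,\ell_2$ and let $\rho_i=\max_V|\ell_i|/\omega$. By Lemma 2 we may assume $\rho_1\le10\Delta$. Test $\rho_2$.

*Case 1: $\rho_2$ is huge.* Let $g$ be a side of $\ell_1$, so that $|g|\le H\omega$ on $V$. Suppose $|y|=1$ and $\varepsilon_0:=\min\{c(y),g(y)\}>0$. Take $v$ attaining $\rho_2$ and put $s=\varepsilon_0/(2H\omega(v))$. Both $y$ and $y+sv$ have $c>0$ and $g>0$, so both lie in $S(\ell_2)$. Thus $s|\ell_2(v)|\le2\Delta$, which gives
$$\varepsilon_0\le\varepsilon:=4H\Delta/\rho_2.$$
This $\varepsilon$ is negligible. By the minimax theorem there is $\theta\in[0,1]$ with
$$\psi:=\theta c+(1-\theta)g\le\varepsilon\quad\text{on }V.$$

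Apply Lemma 4 to $\ell_1$ with $G=2\Delta$ and $\Gamma=10\Delta$. Let $W$ be the set of generators on which the resulting $\ell_1'$ equals $\ell_1$, and define $g',\psi'$ from $\ell'_1$. For $v\notin W$ we have $c(v)<-1$, and there are two possibilities.

- If $g'(v)\le-1$, then $\psi'(v)\le-1$.
- Otherwise $1\le g'(v)\le g(v)/2$. Then $\psi'(v)\le(\varepsilon-\theta)/2$ and $\psi'(v)\le\varepsilon-(1-\theta)$.

Therefore
$$\psi'\le\varepsilon\ \text{ on }W,\qquad \psi'\le\varepsilon-\tfrac13\ \text{ on }V\setminus W.\tag{2}$$

For the two sides $g$, the cones $C_g=\{y\in\operatorname{cone}(W):g'(y)\ge0\}$ have moderate generators by Lemma 1. The form $\ell_2$ covers both pairs $(C_g,c)$, so by Proposition 2 a moderate $\ell_2'$ covers both.

Suppose $\ell_1',\ell_2'$ do not cover $(V,c)$. Lemma 1 gives an uncovered $y$ with $c(y)>0$, integer weights and moderate $|y|$. For one of the sides, $g'(y)\ge0$ and hence $\psi'(y)\ge0$. Since $\varepsilon|y|<1/3$, (2) shows that $y$ is supported on $W$. Then $y\in C_g$, so $y\in S(\ell_2')$, a contradiction.

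*Case 2: $\rho_2$ is moderate.* For each of the four pairs of sides $g=(g_1,g_2)$, Farkas' Lemma gives $u\in\mathbb R^2_+$ with
$$c+u^Tg\le0\quad\text{on }V.\tag{3}$$
Scaling $u$ down preserves (3) wherever $c\le0$. We may thus assume that (3) is tight at some $v_*$ with $c(v_*)>0$. Then $g(v_*)$ is a nonzero moderate integer vector, and $u$ lies on the segment or ray $\{u\ge0:u^Tg(v_*)=-c(v_*)\}$. Hence
$$u=u^0+\kappa a,$$
where $\kappa\ge0$ and the vectors $u^0\in\mathbb R^2_+$ and $a\in\mathbb Z^2_+$ are moderate. Test $\kappa$. If it is moderate, absorb $\kappa a$ into $u^0$ and set $a=0$. So either $a=0$ or $\kappa$ is huge.

Apply Lemma 4 to $(\ell_1,\ell_2)\in\mathbb Z^{2d}$. Let $Y$ contain the evaluations of $\ell_1(v)$, of $\ell_2(v)$, and of the linear part of $a^Tg(v)$, for all $v\in V$ and all four pairs. Choose a moderate $G$ exceeding the $1$-norms of these vectors and the absolute values of the constant parts of $a^Tg(v)$. Then $a^Tg'(v)$ and $a^Tg(v)$ always have the same sign. As $\rho_1,\rho_2$ are moderate, a moderate $\Gamma$ ensures that
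$$g'(v)\ne g(v)\quad\Longrightarrow\quad\omega(v)>\kappa':=2M\|u^0\|_1+1.\tag{4}$$
Note that $|u^{0T}g'(v)|\le\kappa'-1$. We claim that $u'=u^0+\kappa'a$ satisfies $c+u'^Tg'\le0$ on $V$.

- If $a^Tg'(v)\le-1$, this follows from $c(v)\le1$.
- If $a^Tg'(v)=0$, it follows from (3) when $g'(v)=g(v)$, and from (4) otherwise.
- If $a^Tg'(v)\ge1$, then $a^Tg(v)\ge1$ and (3) gives $\kappa\le H\omega(v)$. So $-c(v)=\omega(v)$ is huge, whereas $u'^Tg'(v)$ is moderate.

Thus the moderate forms $\ell_1',\ell_2'$ cover $(V,c)$. □

Propositions 1–3 together give the characterization.

**Theorem 1.** *There is a computable absolute constant $C$ such that, for every nonempty rational polyhedron,*
$$SC_1=SC_1\big[2^{L^C}\big]\qquad\text{and}\qquad SC_2=SC_2\big[2^{L^C}\big].$$
*Moreover, each cross cut is derived from a single pair of forms of norm at most $2^{L^C}$.*

**Corollary 1.** *The cross closure is defined by inequalities whose individual encoding lengths are polynomial in that of $(A,b)$. Deciding whether a rational point lies outside it is in NP.*

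*Proof.* Each $P(\mathcal T)$ in Theorem 1 is the closed convex hull of at most four polyhedra of polynomial size. Vertex and facet complexity are polynomially related [13, Theorem 10.2], which gives the first claim. For the second, $\mathcal T$ is a certificate, since membership in $P(\mathcal T)$ can be decided by linear programming. □

## 4 Additional Splits and Disjunctions of Polynomial Size

Suppose that $\mathcal T$ covers $(V,c)$ and $|\mathcal T|=t$. We will arrange modified copies of its forms in a tree, so that each copy is graded where it is used, and then shorten all copies at once.

**Definition 2.** A *node* $(U,g,\mathcal T_0)$ consists of a set $U\subseteq V$, forms $g=(g_1,\dots,g_m)$ graded on $U$, and a family $\mathcal T_0\subseteq\mathcal T$ of $t-m$ forms that covers $(C,c)$, where
$$C:=\{y\in\operatorname{cone}(U):g(y)\ge0\}.$$
Its *rank* is the dimension of $E:=\operatorname{span}g(U)\subseteq\mathbb R^m$.

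In this section $D:=D(d,\Delta)$.

**Lemma 5.** *After a number of moves bounded in terms of $t$, a given node satisfies one of the following.*

**(a)** *There are a moderate $u\in\mathbb R^m_+$ and a negligible $\varepsilon\ge0$ with $c+u^Tg\le\varepsilon$ on $U$.*

**(b)** *Some $\ell\in\mathcal T_0$ agrees on $C$ with a form $\tilde\ell$ graded on $U$.*

**(c)** *There are a huge $X$, a moderate $\theta\in\mathbb R^m_+$ and a form $\varphi$ with $\|\varphi\|\le D$ such that:*

- *$\theta^Tg\le0\le\varphi$ on $U[X]$;*
- *$\theta^Tg(v)\le-1/H$ for all $v\in U[2D\Delta]$ with $\varphi(v)>0$;*
- *the set $U':=\{v\in U[X]:\varphi(v)=0\}$ has $\operatorname{span}g(U')\ne E$.*

*Proof.* Test the least $X_1\ge1$ such that $g(U[X_1])$ spans $E$. If it is huge, (c) holds with $X=X_1/2$, $\theta=0$ and $\varphi=0$. So assume that it is moderate. Then $E$ has a basis $z_1,\dots,z_r\in g(U[X_1])$ of moderate integer vectors. Passing to a basic solution shows the following.

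(∗) If $u\ge0$ and all $u^Tz_i$ are moderate, then some moderate nonnegative vector induces the same linear function on $E$ as $u$.

Call $X\ge1$ *regular* if for every $z\in E$ some $y\in\operatorname{cone}(U[X])$ has $g(y)\ge z$. Test the least regular value $X_2$, taken to be $\infty$ if there is none.

*Case 1: $X_2$ is huge.* Take a finite huge $X_3<X_2$. By separation there is $\theta\ge0$, not vanishing on $E$, with $\theta^Tg\le0$ on $U[X_3]$. Normalize it so that $\sum_i\theta^Tz_i=-1$. Each term is nonpositive, so by (∗) we may take $\theta$ moderate.

Scan $U[2D\Delta]$ in increasing order of $|\theta^Tg(v)|$, selecting $v$ whenever $g(v)$ is outside the span of the earlier vectors. At most $m$ generators are selected. Test $1/|\theta^Tg(v)|$ for each of them. Let $v_1,\dots,v_k$ be the selected generators with negligible $\theta^Tg(v)$, and let $Z$ be the span of the $g(v_i)$. By the order of the scan,
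$$\theta^Tg(v)\le-1/H\qquad\text{if }v\in U[2D\Delta]\text{ and } g(v)\notin Z.\tag{5}$$

For a huge $X\le X_3$ consider the linear program
$$\max\Big\{\sum_{i\le k}\eta^Tg(v_i):\ \eta\ge0,\ \ \sum_{i\le r}\eta^Tz_i=-1,\ \ \eta^Tg\le0\text{ on }U[X]\Big\}.$$
Its value is at most $0$. Since $\theta$ is feasible, the value is at least $-\delta$ for a negligible $\delta\ge0$ independent of $X$. The value is also rational, with denominator at most $m!(HX)^m$. We can choose a huge $X$ with $m!(HX)^m\delta<1$, and then the value is $0$.

A rational optimal $\eta$ therefore vanishes on $Z$ but not on $E$. A positive multiple of $-\eta^Tg$ is a form. By Lemma 3 there is a form $\varphi$ with $\|\varphi\|\le D$ that, on $U[X]$, is zero where $\eta^Tg=0$ and at least $1$ elsewhere. Together with (5), this proves (c).

*Case 2: $X_2$ is moderate.* Taking basic solutions, we obtain
$$\forall z\in E\ \ \exists y\in\operatorname{cone}(U):\qquad g(y)\ge z,\quad\omega(y)\le H\|z\|_\infty.\tag{6}$$
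Let $\varepsilon=\max\{c(y):y\in C,\ |y|\le1\}$, and test $1/\varepsilon$.

Suppose $\varepsilon$ is negligible. Duality gives $u\ge0$ with $c+u^Tg\le\varepsilon$ on $U$. For $z,y$ as in (6),
$$u^Tz\le u^Tg(y)\le\varepsilon|y|-c(y)\le2H\|z\|_\infty.$$
Applying this to $\pm z_i$ and using (∗) gives (a).

Suppose instead that $1/\varepsilon$ is moderate. Lemma 2 gives $\ell\in\mathcal T_0$ with $|\ell(y)|\le H\omega(y)$ on $C$. Let $J$ be the set of coordinates that vanish on $E\cap\mathbb R^m_+$, so that $g_J=0$ on $C$. Some moderate vector of $E\cap\mathbb R^m_+$ has all its other coordinates at least $1$. By (6) there is thus $y^0\in C$ with $\omega(y^0)$ moderate and $g_j(y^0)\ge1$ for $j\notin J$.

Consider a real combination $w=\sum_{v\in U}\mu_vv$ with $g_J(w)=0$. Write $w=w^+-w^-$ according to the signs of $\mu$, and let $s=\sum|\mu_v|\omega(v)$. By (6) there is $y$ with $w^++y\in C$ and $\omega(y)\le Hs$. Then
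$$g_J(w^-+y)=g_J(w^++y)=0.$$
Hence both points $w^\pm+y+Hs\,y^0$ belong to $C$, for a suitable moderate $H$. Subtracting their values under $\ell$ gives $|\ell(w)|\le Hs$.

By the Hahn–Banach theorem for the norm $\sum|\mu_v|\omega(v)$ on $\mathbb R^U$, there is $\eta\in\mathbb R^J$ with
$$|\ell(v)-\eta^Tg_J(v)|\le H\omega(v)\qquad\forall v\in U.$$
The form $\tilde\ell=\ell-\lfloor\eta\rfloor^Tg_J$ is graded on $U$ and equals $\ell$ on $C$. This is (b). □

We can now prove the general result.

**Theorem 2.** *For every $t$ there is a computable constant $C_t$ such that every $t$-branch split cut of a nonempty rational polyhedron is derived from at most $f(t):=(t+1)2^t-1$ forms of norm at most $2^{L^{C_t}}$.*

*Proof.* By Proposition 1, it suffices to show that a pair $(V,c)$ covered by $t$ forms is covered by at most $f(t)$ forms of the stated norm. We use induction on $t$, the case $t=0$ being trivial.

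*The tree.* Start from the root $(V,\emptyset,\mathcal T)$ and apply Lemma 5 repeatedly.

- A node of type (a) is a leaf.
- A node of type (b) has two children. Each is obtained by appending a side of $\tilde\ell$ to $g$ and deleting $\ell$ from $\mathcal T_0$.
- A node of type (c) has the single child $(U',g,\mathcal T_0)$.

The root has rank zero and $\max_Vc=1$, so it has type (b). A step of type (b) raises the rank by at most one, and a step of type (c) lowers it. The path to a leaf with $m$ sides therefore contains $m$ nodes of type (b), where $1\le m\le t$, and at most $m$ nodes of type (c). In particular, the number of moves is bounded in terms of $t$.

*The new family.* Choose a moderate $\Gamma\ge2D\Delta$ with
$$\Gamma\ge2\|u\|_1+1,\qquad\Gamma>4D\Delta H\|\theta\|_1$$
for all data $u,\theta,H$ occurring in the tree. Apply Lemma 4 to the concatenation of all the forms $\tilde\ell$, with $Y$ consisting of their evaluations at $V$, with $G=\Delta$, and with parameter $H\Gamma$. We obtain moderate forms $\tilde\ell'$ and a moderate $M$. The sets $U$ decrease along each path, so at every node the new sides $g'$ satisfy
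$$g'=g\ \text{ on }U[\Gamma M],\qquad |g'_j|\le2M\ \text{ on }V.\tag{7}$$

At a leaf, let $C'=\{y\in\operatorname{cone}(U[\Gamma M]):g'(y)\ge0\}$. This cone has moderate generators by Lemma 1, and $C'\subseteq C$ by (7). By induction, at most $f(t-m)$ moderate forms cover $(C',c)$.

Let $\mathcal T'$ consist of these forms for all leaves, together with all the $\tilde\ell'$ and all the $\varphi$. The number of nodes of type (b) is one less than the number of leaves, and $\sum_{\text{leaves}}2^{-m}=1$. Hence
$$|\mathcal T'|+1\le\sum_{\text{leaves}}\big(1+m+f(t-m)\big)\le\sum_{\text{leaves}}(t+1)2^{t-m}=(t+1)2^t.$$

*The new family covers.* Suppose not. By Lemma 1 there is an uncovered $y=\sum\lambda_vv$ with $c(y)>0$, integer weights and moderate $|y|$. By (1), it uses no generator of huge scale. We descend the tree, maintaining that $y$ is supported on $U$ and that $g'(y)\ge0$.

At a node of type (b), we have $y\notin S(\tilde\ell')$, so one of the children has this property.

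At a node of type (c), $y$ is supported on $U[X]$. Let $\Lambda$ be its total weight on the generators $v\in U[2D\Delta]$ with $\varphi(v)>0$. By (1) and (7),
$$0\le\theta^Tg'(y)\le-\frac{\Lambda}{H}+2M\|\theta\|_1\frac{h(y)}{\Gamma M}.$$
Thus $\Lambda<h(y)/(2D\Delta)$. By (1), the weight outside $U[2D\Delta]$ is also less than $h(y)/(2D\Delta)$. Since $0\le\varphi\le D\Delta$ on $U[X]$, we get $0\le\varphi(y)<h(y)$. As $y\notin S(\varphi)$, it follows that $\varphi(y)=0$. So $y$ is supported on $U'$.

Eventually we reach a leaf. There $c+u^Tg'\le\varepsilon$ on $U[\Gamma M]$, while on the rest of $U$
$$c+u^Tg'\le-\Gamma M+2M\|u\|_1\le-1.$$
We have $c(y)+u^Tg'(y)>0$ and $\varepsilon|y|<1$, and the weights are integers. So $y$ is supported on $U[\Gamma M]$. Then $y\in C'$, and $y$ is covered after all. □

**Corollary 2.** *For fixed $t$, the polyhedron $P^*:=SC_{f(t)}[2^{L^{C_t}}]$ satisfies $SC_{f(t)}\subseteq P^*\subseteq SC_t$. It is defined by inequalities each of polynomial encoding length.*

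*Proof.* The inclusions follow from Theorem 2. The size bound follows as in Corollary 1. □

## 5 Necessity of Additional Splits

For large $t$, the number $f(t)$ in Theorem 2 cannot be replaced by $t$.

**Theorem 3.** *Fix $t\ge180$. For every $K\ge1$ there is a polytope $Q$ with $O(K)$ integer and continuous variables, whose vertex coordinates are multiples of $1/4$ of absolute value $O(1)$, with the following properties.*

1. *The $t$-branch split closure of $Q$ is full-dimensional and has a facet $\tau\le\gamma^T\lambda$ with some $\gamma_l\ge2^{2^K}$. Here $\tau$ and $\lambda$ are the continuous variables.*
2. *Every family of at most $t$ forms from which this facet is derived contains a form of norm at least $2^{2^K}$.*

The proof has two parts. We first encode a lexicographic minimization problem in a facet, and then construct an instance with a large optimum.

**Definition 3.** A *program* has rows $i=1,\dots,s$, each with its own unknown vector $\xi_i\in\mathbb Z^q$, and finitely many columns $w$. Column $w$ has a *stage* $\sigma(w)\in\{1,\dots,N\}$ and entries
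$$z_{w,i}(\xi)=\zeta_{w,i}^T(1,\xi_i),\qquad\zeta_{w,i}\in\mathbb Z^{1+q}.$$
The columns are partitioned into *systems*, each with a designated *leading row*. A pair $(\xi,\gamma)$ with $\gamma\in[1,\infty)^N$ is *feasible* if

- **(F1)** $\|z_w(\xi)\|_\infty\le\gamma_{\sigma(w)}$ for all $w$;
- **(F2)** each system has a multiplier $u\in\mathbb R^s_+$, equal to $2$ in its leading row, such that $u^Tz_w(\xi)\le\gamma_{\sigma(w)}$ for all its columns.

**Proposition 4.** *Consider a program with $s=158$ rows and at most $158$ systems, and let $t\ge180$. Among its feasible pairs there is a lexicographically smallest vector $\gamma^*$. Moreover there is a polytope $Q$, of dimension $sq+t+N+1$, such that:*

1. *its vertex coordinates are multiples of $1/4$, bounded in terms of $t$ and the largest absolute entry of the $\zeta_{w,i}$;*
2. *its $t$-branch split closure is full-dimensional and has the facet $\tau\le\gamma^{*T}\lambda$;*
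3. *any family of at most $t$ forms deriving this facet has among its coefficients, up to sign, the entries of some $\xi$ with $(\xi,\gamma^*)$ feasible.*

*Proof.* Put $r=t-s\ge22$. The integer variables are $y=(y^1,\dots,y^s,b)$, where $y^i=(a_i,x^i)\in\mathbb R^{1+q}$ and $b\in\mathbb R^r$. The continuous variables are $\lambda\in\mathbb R^N$ and $\tau$.

A greedy choice gives at least $2^r/(r+1)^2>3s+1$ disjoint Hamming balls of radius one in $\{0,1\}^r$. Call them $B_0,B_1,\dots$, with $B_0$ centered at $0$.

The *base points* $(y,\lambda,\tau)$ are $(0,0,0)$, $(e_j,0,0)$, $(0,e_l,0)$ and $(0,e_l,1)$, for all unit vectors $e_j,e_l$. Let $Q$ be the convex hull of the base points and of the following sets, all placed at $\tau=1$.

- **(G1)** For each $e\in\{0,1\}^r\setminus\{0\}$: the set with $b=e/2$, $\lambda=0$, and all $y^i\in[0,t+1]^{1+q}$.
- **(G2)** For each row $i$ and each $b\in B_i$: the set with $\lambda=0$, $a_i\in[1/4,3/4]$, $x^i=0$, and $y^j\in[0,t+1]^{1+q}$ for $j\ne i$.
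- **(G3)** For each row $i$: the points with $y^i=(1/2,0)+\frac12\sum_w\nu_w\zeta_{w,i}$ and $y^j=0$ for $j\ne i$. The sum runs over all columns.
- **(G4)** For each system: the points with $y^i=(o_i,0)+\frac12\sum_w\nu_w\zeta_{w,i}$ for all $i$. The sum runs over the columns of the system, with $o_i=3/4$ for the leading row and $o_i=1$ otherwise.

In (G3) and (G4) the parameters satisfy $\nu\ge0$ and $\sum\nu_w\le1$, and $\lambda_l=\sum_{\sigma(w)=l}\nu_w$. Each of these sets has $b$ fixed at the center of a further ball of its own.

We claim that $\tau\le\gamma^T\lambda$ is a $t$-branch split cut for $Q$ if and only if $(\xi,\gamma)$ is feasible for some $\xi$.

*Sufficiency.* Use the $t$ forms $b_1,\dots,b_r$ and $\ell_i=a_i+\xi_i^Tx^i$. A point of $Q$ outside their splits has $b\in\{0,1\}^r$. It therefore lies in the convex hull of the base points, where the inequality holds, or in a single set of type (G2)–(G4).

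The sets (G2) are contained in the splits. In (G3), avoiding the split of $\ell_i$ gives $\sum\nu_w|z_{w,i}|\ge1$, so $\gamma^T\lambda\ge1$ by (F1). The same holds in (G4) if some $\ell_i\le0$. If instead all $\ell_i\ge1$, then $\sum\nu_wz_w$ is nonnegative and its leading entry is at least $1/2$. Then (F2) gives $\gamma^T\lambda\ge1$.

*Necessity.* Let the inequality be derived from $\mathcal T$ with $|\mathcal T|\le t$. The base points give $\gamma\ge1$, and the splits must contain the sets (G1) and (G2).

Consider a box of side $t+1$ in some of the integer coordinates. A form with a nonzero coefficient on one of them covers at most a fraction $1/(t+1)$ of the box. So if $\mathcal T$ covers the box, one of its forms vanishes on those coordinates and covers the whole box.

Apply this to (G1). For each $e\ne0$, some form involves only $b$ and has $\pi^Te$ odd. By linear algebra modulo $2$, at least $r$ forms involve only $b$.

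Apply it next to (G2), with $a_i$ and $b$ fixed. We get a form that vanishes on all $y^j$ with $j\ne i$. Its coefficient on $a_i$ is nonzero, since otherwise its value on the box would be an integer. As $t=r+s$, there is exactly one such form for each $i$, and its split contains all the sets (G2) for $i$. Its coefficient on $a_i$ is thus $\pm1$, and we may take it to be $1$ after replacing $\ell$ by $h-\ell$. The remaining part $\pi_b^Tb-\pi_0$ vanishes on $B_i$, and hence identically.

So $\mathcal T$ consists of forms $\ell_i=a_i+\xi_i^Tx^i$ and of $r$ forms whose splits miss (G3) and (G4). If $z_{w,i}\neq0$, the point of (G3) with $\nu=e_w/|z_{w,i}|$ is uncovered. This gives (F1).

For a system with leading row $i_0$, suppose that $\nu\ge0$ satisfies $\sum\nu_wz_w\ge0$ and $\sum\nu_wz_{w,i_0}=1/2$. Then $\sum\nu_w\gamma_{\sigma(w)}\ge1$. This follows from (G4) if $\sum\nu_w\le1$, and from $\gamma\ge1$ otherwise. By scaling,
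$$\sum_w\nu_w\big(\gamma_{\sigma(w)}-2z_{w,i_0}\big)\ge0$$
whenever $\nu\ge0$ and $\sum\nu_wz_{w,i}\ge0$ for all $i\ne i_0$. Farkas' Lemma now gives (F2). This proves the claim, and also part 3.

*The facet.* The main theorem of [10] states that, for a rational polyhedron, every family of $t$-branch split sets has a finite subfamily such that each member is dominated by one in the subfamily. Domination means here that the convex hull left by the second member is contained in the hull left by the first.

Consequently, the vectors $\gamma$ in the claim form a nonempty finite union of polyhedra in $[1,\infty)^N$, so $\gamma^*$ exists. The closure is a polyhedron, and it is full-dimensional because it contains the base points. Each of its facets is therefore a $t$-branch split cut.

Let $y^0$ be the barycenter of $\operatorname{conv}\{0,e_1,e_2,\dots\}$. The inequality $\tau\le\gamma^{*T}\lambda$ is tight at $(y^0,0,0)$, so it is a nonnegative combination of facets tight there. Validity at the base points forces each such facet to have the form $\kappa\tau\le\gamma^T\lambda$ with $\gamma\ge0$.

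Scale the facets with $\kappa>0$ to $\kappa=1$. Then $\gamma^*$ is componentwise at least a convex combination of their vectors $\gamma$. Each of these is lexicographically at least $\gamma^*$, so those with positive weight equal $\gamma^*$. □

**Proposition 5.** *For every $K\ge1$ there is a program with $158$ rows, $158$ systems, $q,N=O(K)$ and coefficients bounded by an absolute constant, such that in every feasible pair $(\xi,\gamma^*)$ both $\xi$ and $\gamma^*$ have an entry of at least $2^{2^K}$.*

*Proof.* There is one *unit row*, there are *amplifier rows* numbered $0,\dots,120$, and there is one row for each of $36$ real parameters. The parameters form six groups of six.

The *main system* has amplifier row $0$ as its leading row. Each row $j$ other than the unit row has a *copy system*, led by the unit row.

We encode a strict inequality $z_0+\sum_\rho z_\rho\rho<0$ in the parameters $\rho$ as a column of the main system. The column has $z_0$ in the unit row, $z_\rho$ in the row of $\rho$, and $1$ in amplifier row $120$. Entries that are not mentioned are zero.

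*The stages.* The first stage puts the column $e_j$ in copy system $j$, for each $j$. It is followed by rounds $k=1,\dots,K$. Round $k$ defines a quantity $M_k$ in the unit row and gives every other row an unknown, called its *copy* of $M_k$. Later occurrences of $M_k$ in a row refer to that copy. For $-5\le k\le0$ we use the constants $M_{-5}=2^{100}$ and $M_k=M_{k-1}^2$.

Round $k$ uses group $k\bmod6$, whose parameters we write as $(\rho_0,\dots,\rho_5)$. It has five stages.

1. For $j=0,\dots,119$, add a main column with $M_{k-1}$ in amplifier row $j$ and $-1$ in amplifier row $j+1$.
2. With a new unknown $n_1$ in the unit row, impose $F:=n_1-M_{k-2}\rho_0>0$. Also impose $1<\rho<2$ for all $36$ parameters.
3. With a new unknown $n_2$ in the unit row, impose $n_2>0$ and $M_{k-1}\rho_0>4M_{k-1}-n_2$.
4. Introduce a matrix $(p_{ij})_{0\le i,j\le5}$, equal to the identity plus twice a matrix of new unknowns. The $p_{0j}$ belong to the unit row, and for $i\ge1$ the $p_{ij}$ belong to the row of $\rho_i$. Impose
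$$p_{0j}>0,\qquad -F<p_{0j}-p_{ij}\rho_i<F\qquad(1\le i\le5,\ 0\le j\le5).$$
Define $M_k:=2\sum_jp_{0j}$.
5. In each copy system $j$, add a column with $M_k$ in the unit row and minus the new copy in row $j$.

*The optimum is greedy.* Let $m_l(\xi)$ be the maximum of $1$ and the absolute entries of the columns of stage $l$. Call $\xi$ *correct through $l$* if the copies introduced so far equal their originals and the inequalities imposed so far have a common solution $\rho$.

If $\xi'$ is correct through $l$, then some feasible $(\xi',\gamma')$ has $\gamma'_j=m_j(\xi')$ for all $j\le l$. Indeed, in copy system $j$ take $u_j=1$. In the main system, let the amplifier multipliers increase fast enough, and then give the unit and parameter rows a large multiple of $(1,\rho)$. This makes $u^Tz_w\le0$ for all main columns through stage $l$. Take the later entries of $\gamma'$ large.

Fix a feasible pair $(\xi,\gamma^*)$. We prove by induction on $l$ that $\xi$ is correct through $l$ and that $\gamma^*_l=m_l(\xi)$. In the same induction we prove:

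- **(A)** each of stages 2–4 of round $k$ admits a correct extension of the earlier unknowns with $m_l\le M_{k-1}^{60}$;
- **(B)** $M_k\ge M_{k-1}^2$, and $M_k$ bounds all coefficients of the inequalities of round $k$.

By the induction hypothesis and lexicographic minimality,
$$\gamma^*_l\le m_l(\xi')\quad\text{for every correct extension }\xi'\text{ of the earlier unknowns.}\tag{8}$$

The first stage, and stage 1 of each round, have no new unknowns, so (8) and (F1) settle them. The first stage forces $u_j\le1$ in copy system $j$.

In stage 5, (8) gives $\gamma^*_l\le M_k$. A copy $x$ then satisfies $|x|\le M_k$ and $2M_k-u_jx\le M_k$. Hence $x=M_k=\gamma^*_l$.

For stages 2–4 write $M=M_{k-1}$. Stage 1 forces the amplifier multipliers to satisfy $u_0=2$ and $u_{j+1}\ge M(u_j-1)$. Thus
$$u_{120}\ge2(M/2)^{120}>M^{60}.$$
By (A) and (8), this exceeds $\gamma^*_j$ for every inequality stage $j\le l$. So each inequality column through stage $l$ satisfies
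$$u_{\rm unit}z_0+\sum_\rho u_\rho z_\rho<0.$$
The bounds $1<\rho<2$ give $u_{\rm unit}>0$, and $\rho=u_\rho/u_{\rm unit}$ is then a common solution. Therefore $\xi$ is correct through $l$. By (8) and (F1), $\gamma^*_l=m_l(\xi)$, and $\xi$ minimizes $m_l$ among the correct extensions.

*Proof of (A) and (B).* We use the following fact. A nonempty open polytope in $(1,2)^6$, defined by integer coefficients of absolute value at most $X\ge2^{100}$, contains a cube of side $X^{-9}$. To see this, note that each vertex of its closure has a common denominator at most $720X^6\le X^7$. So every inequality has slack at least $1/(7X^7)$ at the barycenter of seven affinely independent vertices.

The current group was last used, if at all, in round $k-6$. With the bounds $1<\rho<2$, the feasible values of $\rho_0$ before round $k$ therefore form an interval $(\rho^-,\rho^+)$ of length at least
$$M_{k-6}^{-9}>1/M_{k-2}.$$

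In stage 2, the correct choices are $n_1>M_{k-2}\rho^-$, and for them $m_l=n_1$. The least choice has $n_1/M_{k-2}<\rho^+\le2$. The feasible interval becomes $(\rho^-,n_1/M_{k-2})$.

In stage 3, the correct choices are those with $4M-n_2<Mn_1/M_{k-2}$. They have $n_2>2M$, so $m_l=n_2$. The least choice satisfies $n_2\le4M$ and $4M-n_2\ge Mn_1/M_{k-2}-1$. Every common solution now has
$$0<F<M_{k-2}/M\le M^{-1/2}.\tag{9}$$

For stage 4, the solution set of the group contains a cube of side $\delta=(4M)^{-9}$. Fix $\rho_0$ at the center of this cube, where $F\ge\delta$. For $\rho_1,\dots,\rho_5$ start from the sides of the cube, of length $\delta_0=\delta$. For $j=0,\dots,5$ proceed as follows.

- Choose $p_{0j}\in[100/\delta_j,\,102/\delta_j]$ of the required parity.
- As $\rho_i$ ranges over the middle third of its interval, $p_{0j}/\rho_i$ sweeps a length of at least $100/12$. Choose $p_{ij}$ of the required parity in this range.
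- Replace the interval for $\rho_i$ by the subinterval of length $\delta_{j+1}=\delta\delta_j/102$ centered at $p_{0j}/p_{ij}$. On it, $|p_{0j}-p_{ij}\rho_i|\le\delta/2<F$.

This gives a correct extension with all $p_{ij}\le(102/\delta)^6\le M^{56}$, which completes (A).

Now take any correct extension and a common solution $\rho$. The determinant of $(p_{ij})$ is odd. Subtract $1/\rho_i$ times row $0$ from row $i$, for $i=1,\dots,5$. The entries of those rows become smaller than $F$ in absolute value, so
$$1\le720\,F^5\max_jp_{0j}.$$
By (9), $\max_jp_{0j}\ge M^{5/2}/720\ge M^2$. Together with $|p_{ij}|\le p_{0j}+1$ and $n_1,n_2\le4M$, this gives (B).

Finally, $M_K\ge2^{2^K}$ occurs both as a copy in $\xi$ and as the last entry of $\gamma^*$. □

*Proof of Theorem 3.* Apply Proposition 4 to the program of Proposition 5. □

These polytopes have $L=O(K)$. Hence, for fixed $t\ge180$, the equality $SC_t=SC_t[X]$ can require $\log X=2^{\Omega(L)}$. By Corollary 2, a polynomial $\log X$ nevertheless yields a relaxation at least as strong once $f(t)$ splits are allowed.
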